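# Fitting Mixtures Separately Halves the Order of Optimal Mixture Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Mixture Transport (OMT) fits a mixture to each of two distributions and couples the mixtures component by component. We ask what is lost by making the two fits separately. For smooth problems in $\mathbb R^d$, $K$ Gaussian components chosen for the pair recover the optimal plan to Wasserstein error $O(K^{-2/d}\log K)$, and this exponent is optimal. If $d\ge2$, every rule that fits each distribution on its own has worst-case error at least of order $K^{-1/d}$, the rate of a histogram. This holds for every family of components, provided that one component alone cannot approximate the data. On the line, separate Gaussian fits keep the full order. The cause of the loss is holonomy: optimal maps composed around a loop return a distribution to itself but move its components. In the plane, three fixed distributions with chaotic holonomy already halve the order of Gaussian OMT, even if all three are known when the fits are made.

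## 1 Introduction

Optimal transport (OT) between distributions on $\mathbb R^d$ is often computed after compressing them. The classical compression replaces each distribution by $K$ weighted points. For smooth problems, the resulting plan has error of order $K^{-1/d}$, and no choice of points does better [9, 10]. Mixture methods replace the points by Gaussians or other components with closed-form transport [2, 3]. The OMT framework of Marghi, Jin and Sümbül [1] is an entropic method of this kind. Its authors remark, without a rate, that the gap to OT closes as $K\to\infty$. Their experiments fit the source and target mixtures independently, with up to 1000 components each.

Gaussians should be more accurate than points, because a pair of Gaussians represents the derivative of the transport map as well as its value. This gain requires each target component to be close to the image of a source component. A fit that sees only one distribution does not know which map it will be used for. Can a sufficiently good fitting rule compensate?

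We show that it can in dimension one and cannot in any higher dimension. If separately fitted mixtures give accurate plans for all pairs, their components can be followed around any loop of distributions. The mixture at the start of the loop must then be nearly invariant under the composed map. For $d\ge2$, too many maps arise in this way for a finite mixture to be nearly invariant under all of them.

**Contributions.** (1) We show that jointly fitted Gaussian OMT has order $2/d$, and that this order persists on any finite tree of distributions (Theorem 1). (2) For $d\ge2$, we show that separate fitting has order at most $1/d$, for every fitting rule and every nontrivial component family. A grid attains this order, and there is no loss when $d=1$ (Theorem 2). (3) We construct a fixed set of three distributions, or five when $d$ is odd, on which any assignment of one Gaussian mixture per distribution has order at most $1/d$ (Theorem 3).

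## 2 Background

**Optimal transport:** Distributions and components have finite second moments. We write $\Pi(\nu,\nu')$ for the set of couplings, $\mathrm{cost}(\pi)=\int|x-y|^2d\pi$, and $W_2$ for the Wasserstein distance. If $\nu$ has a density and $\nu'=T_\sharp\nu$ with $T$ the gradient of a convex function, the unique optimal plan is $\pi^*=(\mathrm{id},T)_\sharp\nu$ [17].

**Mixture transport:** A *$K$-mixture* is a probability measure $Q=\sum_{i\le K}\alpha_i\delta_{\mu_i}$ on components $\mu_i$. It represents the distribution $\bar Q=\sum_i\alpha_i\mu_i$. Maps act componentwise, by $T_\sharp Q=\sum_i\alpha_i\delta_{T_\sharp\mu_i}$. A *mixture coupling* of $Q$ and $Q'$ is
$$\pi=\sum_{i,j}\omega_{ij}p_{ij},\qquad \Omega=[\omega_{ij}]\in\Pi(\alpha,\alpha'),\qquad p_{ij}\in\Pi(\mu_i,\mu'_j).$$
It is *Gaussian* if every $p_{ij}$ is Gaussian. The OMT coupling minimizes
$$\mathrm{cost}(\pi)+\varepsilon_1\sum_{i,j}\omega_{ij}\,\mathrm{KL}(p_{ij}\,\|\,\mu_i\otimes\mu'_j)+\varepsilon_2\,\mathrm{KL}(\Omega\,\|\,\alpha\otimes\alpha').\tag{1}$$
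This form, with marginal constraints on each $p_{ij}$, is the one used in the proofs and closed-form solutions of [1]. For nondegenerate Gaussian components the minimizer is a Gaussian mixture coupling [4].

When $\varepsilon_1=\varepsilon_2=0$, the minimum is $\mathbb W(Q,Q')^2$, where $\mathbb W$ is the 2-Wasserstein metric between mixtures with ground metric $W_2$.

**Holonomy:** Suppose that optimal maps $T_1,\dots,T_m$ carry $\nu$ around a loop and back to $\nu$. The *holonomy* of the loop is $S=T_m\circ\cdots\circ T_1$. It preserves $\nu$ but need not be the identity [12, 13].

## 3 Fitting problem for mixture models

We work in an arbitrarily small neighborhood of one smooth density. The lower bounds therefore do not rely on irregular maps, distant distributions or sampling error.

**Definition 1 (Smooth transport problems).** Fix a probability density $\rho\in C_c^\infty(\mathbb R^d)$ such that $\mathcal O=\{\rho>0\}$ is connected, and let $\nu_*=\rho\,dx$. Fix an integer $k\ge2$ and $0<\delta\le\frac12$. Let $\mathcal N$ be the set of smooth maps $F:\mathbb R^d\to\mathbb R^d$ with
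$$|F(0)|\le\delta,\qquad \sup_x\|D^j(F-\mathrm{id})(x)\|\le\delta\quad(1\le j\le k),$$
and let $\mathcal V=\{F_\sharp\nu_*:F\in\mathcal N\}$. An *edge* is a pair $\nu,\nu'\in\mathcal V$ with $\nu'=T_\sharp\nu$ for a gradient $T=\nabla\varphi\in\mathcal N$. Then $\varphi$ is convex and $T$ is optimal. The *error* of a measure $\pi$ on this edge is $\mathrm{err}(\pi)=W_2(\pi,\pi^*)$.

Constants $c,C>0$ may depend on these fixed data, but never on $K$ or on the mixtures. Upper bounds concern the minimizer of (1), for any $0\le\varepsilon_1,\varepsilon_2\le K^{-4/d}$ and all large $K$. Lower bounds hold for every choice of regularization.

The error combines the excess cost of the coupling with the errors of the two fits.

**Lemma 1.** *Fix an edge. For $\pi\in\Pi(\hat\nu,\hat\nu')$, let $r(\pi)=\|y-T(x)\|_{L^2(\pi)}$.*

*(a) $r(\pi)\le3\,\mathrm{err}(\pi)$, and $W_2(\hat\nu,\nu)\le\mathrm{err}(\pi)\le r(\pi)+3W_2(\hat\nu,\nu)$.*

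*(b) If $\tilde\pi\in\Pi(\hat\nu,\hat\nu')$, then $r(\pi)^2\le4r(\tilde\pi)^2+2[\mathrm{cost}(\pi)-\mathrm{cost}(\tilde\pi)]$.*

*(c) Up to universal constant factors,*
$$\mathrm{err}(\pi)^2\asymp\big[\mathrm{cost}(\pi)-W_2^2(\hat\nu,\hat\nu')\big]+W_2^2(\hat\nu,\nu)+W_2^2(\hat\nu',\nu').$$
(Proof in Appendix A.1)

### 3.1 Joint fits

Under a Gaussian coupling, the conditional mean of $y$ is affine in $x$. Curvature of $T$ therefore limits the size of the components.

**Definition 2 (Curved edge).** An edge is *curved* if, for some vector $v$, the function $\langle v,T\rangle$ has positive definite Hessian on a closed ball whose interior contains $\operatorname{supp}\nu$.

**Lemma 2.** *Fix a curved edge. If a Gaussian mixture coupling with source components $N(m_i,\Sigma_i)$ has error at most $\tau$, then for every $s>0$,*
$$\sum_{i:\ \operatorname{tr}\Sigma_i>s}\alpha_i\le C\tau^2(1+s^{-2}),$$
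*where $C$ depends on the edge.* (Proof in Appendix A.3)

Most components thus have width $O(\sqrt\tau)$. Up to a logarithm, this is the only constraint on a joint fit.

**Theorem 1 (Order of joint fits).**

*(a) Every edge admits Gaussian $K$-mixtures whose OMT coupling has error at most $CK^{-2/d}\log K$. For any finite tree of edges, the same bound holds on all edges with one mixture per vertex, where $C$ may depend on the tree.*

*(b) Curved edges exist. On each of them, every Gaussian mixture coupling of $K$-mixtures has error at least $cK^{-2/d}$, where $c$ depends on the edge.*

(Proof in Appendices A.2 and A.3)

### 3.2 Separate fits

**Definition 3 (Fitting rule).** Let $\mathcal F$ be any family of components. A *fitting rule* assigns to each $\nu\in\mathcal V$ two $K$-mixtures with components in $\mathcal F$: a mixture $Q_\nu$ for use as a source, and a mixture $Q'_\nu$ for use as a target. Define
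$$\mathcal E_K(\mathcal F)=\inf_{\text{rules}}\ \sup_{\text{edges }(\nu,\nu')}\ \inf_\pi\ \mathrm{err}(\pi),$$
where $\pi$ ranges over all mixture couplings of $Q_\nu$ and $Q'_{\nu'}$.

A rule knows $\nu$ exactly, and need not be continuous or computable. The next two lemmas show that an accurate rule must produce a mixture with many approximate symmetries.

**Lemma 3.** *If a mixture coupling of $Q,Q'$ has error at most $\tau$ on an edge, then $\mathbb W(T_\sharp Q,Q')\le3\tau$. If this holds around a loop of $m$ edges, with one mixture per vertex, then the holonomy $S$ and the initial mixture $Q$ satisfy $\mathbb W(S_\sharp Q,Q)\le3\cdot2^m\tau$.* (Proof in Appendix A.4)

**Lemma 4.** *Let $S$ equal the identity outside a fixed compact set and be sufficiently $C^\infty$-close to the identity. Then $S=T_m\circ\cdots\circ T_1$, where every $T_j$ is a gradient, and every $T_j$ and $T_j\circ\cdots\circ T_1$ lies in $\mathcal N$. One can take:*

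*(a) $m=3d$ in any dimension;*

*(b) $m=3$ when $d=2$, with the edge $(\nu_*,T_{1\sharp}\nu_*)$ curved.*

(Proof in Appendix A.4)

Part (a) is a Euclidean version of a factorization theorem of Abdelgalil and Georgiou [14]. We give a direct proof because we need control of the factors.

**Theorem 2 (Order of separate fits).**

*(a) Let $d\ge2$, and suppose that $\nu_*$ is not a weak limit of members of $\mathcal F$. Then*
$$\liminf_{K\to\infty}K^{1/d}\,\mathcal E_K(\mathcal F)>0.$$

*(b) In every dimension, some Gaussian fitting rule has OMT error at most $CK^{-1/d}$ on all edges.*

*(c) If $d=1$, some Gaussian fitting rule has OMT error at most $CK^{-2}\log K$ on all edges.*

(Proof in Appendices A.2 and A.5)

Some hypothesis on $\mathcal F$ is needed. If $\mathcal F$ contains $\mathcal V$, one component is exact, but the component problem is then the original OT problem. The hypothesis in (a) holds for:

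- Gaussian components, for every $\rho$;
- arbitrary product components, including the factorized exponential components of [1], if $\rho$ is not a product;
- arbitrary log-concave components, if $\rho$ is not log-concave.

For $d\ge2$, a separate fit therefore needs about $K^2$ components, up to logarithms, to guarantee the accuracy that a joint Gaussian fit reaches with $K$.

### 3.3 Three distributions suffice

Theorem 2 uses a continuum of loops. One might still hope to choose compatible mixtures for a finite collection that is known in advance. Theorem 1 does this on a tree. We now show that it can fail on a single triangle.

A chaotic holonomy stretches a small component either forward or backward in time. A nearly invariant mixture cannot absorb this stretching, so its components in the chaotic region must be almost as small as the error.

**Proposition 1.** *Let $d=2$. Fix a triangle of edges starting at $\nu_*$, with curved first edge and holonomy $S\in\mathcal N$. Let $\Lambda$ be a measurable $S$-invariant set on which one Lyapunov exponent exceeds $\lambda>0$ and the other is below $-\lambda$.*

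*Suppose that mixtures $Q_0,Q_1,Q_2$ at the vertices admit Gaussian mixture couplings of error at most $\tau$ on all three edges. Draw a component from $Q_0$, and draw $X,X'$ independently from that component. Let $Z\sim\nu_*$ satisfy $\|Z-X\|_{L^2}\le\tau$. Then, for each $\eta\in(0,\frac12)$,*
$$\mathbb P\big(Z\in\Lambda,\ |X-X'|>\tau^{1-\eta}\big)\to0\qquad\text{as }\tau\to0,$$
*uniformly over these choices.* (Proof in Appendix A.6)

Berger and Turaev [15] constructed area-preserving maps of positive entropy arbitrarily near the identity. Lemma 4(b) turns them into holonomies of triangles.

**Theorem 3 (A fixed finite obstruction).** *Let $d=2$ with $\rho$ arbitrary, or let $d\ge3$ with $\rho=\rho_1^{\otimes d}$. There is a fixed graph of edges in $\mathcal V$, consisting of one triangle if $d$ is even and two triangles sharing a vertex if $d$ is odd, with the following property. For every $\theta>0$ there is $c_\theta>0$ such that, for every $K$ and every assignment of one Gaussian $K$-mixture to each vertex, there is an edge on which all Gaussian mixture couplings have error at least*
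$$c_\theta\,K^{-1/d-\theta}.$$
(Proof in Appendix A.6)

In the plane, any two sides of this triangle can be solved together with error $O(K^{-1}\log K)$. When all three sides must use the same fits, the best error is $K^{-1/2+o(1)}$.

## 4 Related Work

Transport between Gaussian mixtures through a coupling of their labels was developed by Chen, Georgiou and Tannenbaum [2] and by Delon and Desolneux [3]. The latter bound the excess over $W_2$ by a term of first order in the component widths. Huang [5] characterizes when such constructions are optimal for two fixed mixtures, and quantifies their loss at small noise or large separation. That paper also gives a rate for approximating the entropic dual value by mixture potentials, which is a different problem from ours. Stability under changes of the fitted mixtures is studied in [1, 6]. We instead optimize over the mixtures themselves. We know of no earlier sharp order for this problem, nor of a separation between joint and separate fitting.

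Quantization gives the benchmark $K^{-1/d}$ [10] and has been used to accelerate OT [11]. The convexity argument in Lemma 1 is standard in the stability theory of optimal maps [7, 8, 9]. Our upper bound also uses local moment matching for Gaussian mixtures, a technique of Ghosal and van der Vaart [16].

Abdelgalil and Georgiou studied the holonomy of OT for Gaussians [12] and on compact manifolds [13]. In [14] they prove that every diffeomorphism in the identity component is a finite composition of optimal maps. They deduce that measure-preserving diffeomorphisms in that component are holonomies of loops. The abundance of holonomies is thus their result. Our contribution is to turn holonomy, and its Lyapunov exponents, into approximation lower bounds.

## 5 Conclusion

Gaussian components double the approximation order of transport when the two fits are coordinated. For $d\ge2$, no separate fitting rule retains this gain in the worst case. Fits can be shared along a tree, such as a sequence of time points, but a single cycle can halve the order.

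We have not removed the logarithm in Theorem 1(a) or the loss $\theta$ in Theorem 3, and we do not know whether one triangle suffices in odd dimensions. The constants in Theorems 2(a) and 3 are not explicit, and we report no experiments. All our rates concern the coupling. Its barycentric map may be more accurate, because averaging cancels part of the error.

# Appendix

## A Proofs

### A.1 Error of a coupling

*Proof of Lemma 1.* (a) The function $y-T(x)$ is 3-Lipschitz and vanishes on $\operatorname{supp}\pi^*$, so $r(\pi)\le3\,\mathrm{err}(\pi)$. Taking a marginal does not increase $W_2$. For the last inequality, $W_2(\pi,(\mathrm{id},T)_\sharp\hat\nu)\le r(\pi)$, and $(\mathrm{id},T)$ is 3-Lipschitz.

(b) Let $\Gamma(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle$, where $\varphi^*$ is the Legendre transform. This is the Bregman divergence of $\varphi^*$ between $y$ and $T(x)$. Since $\frac12I\preceq D^2\varphi^*\preceq2I$,
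$$\tfrac14|y-T(x)|^2\le\Gamma(x,y)\le|y-T(x)|^2.$$
For couplings with equal marginals, $\mathrm{cost}(\pi)-\mathrm{cost}(\tilde\pi)=2\int\Gamma\,d(\pi-\tilde\pi)$. This gives (b).

(c) The same identity bounds the excess cost by $2r(\pi)^2$, and each fit error is at most $\mathrm{err}(\pi)$. Conversely, glue $\pi^*$ to optimal couplings of $(\hat\nu,\nu)$ and $(\nu',\hat\nu')$. This produces $\tilde\pi\in\Pi(\hat\nu,\hat\nu')$ with $r(\tilde\pi)\le2W_2(\hat\nu,\nu)+W_2(\hat\nu',\nu')$. Apply (b), using $\mathrm{cost}(\tilde\pi)\ge W_2^2(\hat\nu,\hat\nu')$, and then (a). ∎

### A.2 Upper bounds

**Lemma 5.** *For large $K$ there are $\sigma\asymp K^{-1/d}\sqrt{\log K}$, at most $K$ points $z_i\in\mathcal O$, and probability weights $\alpha_i$ such that*
$$W_2\Big(\sum_i\alpha_iN(z_i,\sigma^2I),\ \nu_*\Big)\le C\sigma^2.$$

*Proof.* The Fisher information $\mathcal I=\int_{\mathcal O}|\nabla\rho|^2/\rho$ is finite, because $\rho\ge0$ implies $|\nabla\rho|^2\le2\|D^2\rho\|_\infty\rho$. The heat flow $\rho_t=\rho*N(0,tI)$ has velocity field $-\frac12\nabla\log\rho_t$, and convolution does not increase Fisher information. Hence
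$$W_2\big(\nu_*,\nu_**N(0,\sigma^2I)\big)\le\tfrac12\sigma^2\sqrt{\mathcal I}.$$

Set $L=\lceil2\log_2K\rceil$ and $\sigma=C_0\sqrt L\,K^{-1/d}$. Partition $\mathbb R^d$ into cubes of diameter $\sigma\sqrt L/4$. On each cube of positive mass, Tchakaloff's theorem [18] replaces the conditional law $a$ of $\nu_*$ by a law $b$ with the same moments of degree below $L$. The law $b$ has at most $L^d$ atoms, all lying in the cube and in $\mathcal O$. The total number of atoms is at most $(C\sqrt L/\sigma)^d$, which is at most $K$ if $C_0$ is large.

Fix a cube with center $z$. Let $\gamma$ be the density of $N(z,\sigma^2I)$, and let $f$ be the density of $(a-b)*N(0,\sigma^2I)$. Express $a,b$ in the coordinate $s=(x-z)/\sigma$, so that $|s|^2\le L/16$. Then
$$\int\frac{f^2}{\gamma}=\iint e^{\langle s,s'\rangle}\,d(a-b)(s)\,d(a-b)(s')\le4\sum_{n\ge L}\frac{(L/16)^n}{n!}\le C4^{-L}.$$
The squared $W_2$ distance between the two smoothed laws is at most $2\int|x-z|^2|f|$ [17, Theorem 6.15]. By Cauchy–Schwarz, this is at most $C\sigma^22^{-L}\le C\sigma^4$. Convexity of $W_2^2$ lets us average over the cubes. ∎

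*Proof of Theorem 1(a).* Let $F$ be a diffeomorphism with bounded first and second derivatives. With $\xi$ standard Gaussian, let $Q^F$ be the mixture with weights $\alpha_i$ and components
$$\mathrm{Law}\big(F(z_i)+\sigma DF(z_i)\xi\big).$$
This random vector is within $C\sigma^2$ of $F(z_i+\sigma\xi)$ in $L^2$. Lemma 5 therefore gives $W_2(\bar Q^F,F_\sharp\nu_*)\le C\sigma^2$.

Consider an edge with $\nu=F_\sharp\nu_*$, and let $F'$ be another such diffeomorphism with $F'=T\circ F$ on $\mathcal O$. Define a mixture coupling $\tilde\pi$ of $Q^F,Q^{F'}$ by $\Omega=\operatorname{diag}(\alpha)$ and
$$p_{ii}=\mathrm{Law}\Big(F(z_i)+\sigma DF(z_i)\xi,\ \ F'(z_i)+\sigma DF'(z_i)\big(\sqrt{1-\sigma^2}\,\xi+\sigma\xi'\big)\Big),$$
where $\xi'$ is an independent copy of $\xi$. The chain rule and Taylor's theorem give $r(\tilde\pi)\le C\sigma^2$. The component divergences in (1) equal $d\log(1/\sigma)$, and the divergence of $\Omega$ is at most $\log K$. The OMT coupling $\pi$ thus satisfies
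$$\mathrm{cost}(\pi)\le\mathrm{cost}(\tilde\pi)+CK^{-4/d}\log K\le\mathrm{cost}(\tilde\pi)+C\sigma^4.$$
Lemma 1(a,b) gives $\mathrm{err}(\pi)\le C\sigma^2$.

For a tree, choose $F$ at a root and propagate it by composing with $T$ or $T^{-1}$ along each edge. ∎

*Proof of Theorem 2(c).* For each $\nu$, choose $F_\nu\in\mathcal N$ with $(F_\nu)_\sharp\nu_*=\nu$, and use $Q^{F_\nu}$ as both source and target mixture. On any edge, $T\circ F_\nu$ and $F_{\nu'}$ are continuous increasing maps from $\nu_*$ to $\nu'$. They agree on $\mathcal O$, so the preceding proof applies with uniform constants. ∎

*Proof of Theorem 2(b).* Cover a ball containing all the supports by at most $K$ disjoint cubes $A_i$ of side $h\asymp K^{-1/d}$, with centers $z_i$. Fit $\nu$ by the components $N(z_i,h^2I)$ with weights $\nu(A_i)$.

The mixture coupling with $\omega_{ij}=\pi^*(A_i\times A_j)$ and $p_{ij}=\mu_i\otimes\mu'_j$ has error at most $Ch$. Its total penalty in (1) is at most $\varepsilon_2\log K\le Ch^2$. Lemma 1(a,b) gives OMT error at most $Ch$. ∎

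### A.3 Gaussian components on a curved edge

*Proof of Lemma 2.* Let $B$ be the ball in Definition 2, and let $\psi_0=\langle v,T\rangle$. Define
$$\psi(x)=\sup_{z\in B}\big[\psi_0(z)+\langle\nabla\psi_0(z),x-z\rangle\big].$$
This function is convex and globally Lipschitz. It equals $\psi_0$ on $B$ and has subgradient $\nabla\psi_0(z)$ at each $z\in B$. The Lipschitz function $\Psi(x,y)=\psi(x)-\langle v,y\rangle$ vanishes on $\operatorname{supp}\pi^*$, so
$$\sum_{i,j}\omega_{ij}\int\Psi^2dp_{ij}\le C\tau^2.\tag{2}$$

Since $\operatorname{supp}\nu$ lies at positive distance from $B^c$, we have $\bar Q(B^c)\le C\tau^2$. The components with $\mu_i(B^c)>\frac1{12}$ therefore have total weight at most $C\tau^2$.

Consider any other component. Its mean lies in $B$, since otherwise a half-space of mass at least $\frac12$ would miss $B$. Under $p_{ij}$, write $X=m_i+A\xi$, where $\xi\sim N(0,I_d)$ is jointly Gaussian with $Y$. Put $g(\xi)=\psi(m_i+A\xi)$. We have $\mathbb E[Y(|\xi|^2-d)]=0$, so Gaussian integration by parts gives
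$$\mathbb E\big[\Psi(X,Y)(|\xi|^2-d)\big]=\mathbb E\big\langle\nabla g(\xi)-A^{\top}\nabla\psi_0(m_i),\,\xi\big\rangle\ge c\,\mathbb E\big[|A\xi|^2\mathbf 1_B(X)\big].$$
Indeed, the middle integrand is nonnegative by convexity, and is at least $c|A\xi|^2$ when $X\in B$.

Since $\mathbb E|A\xi|^4\le3(\operatorname{tr}\Sigma_i)^2$, Cauchy–Schwarz gives $\mathbb E[|A\xi|^2\mathbf 1_{B^c}(X)]\le\frac12\operatorname{tr}\Sigma_i$. The right side above is thus at least $\frac c2\operatorname{tr}\Sigma_i$. A second use of Cauchy–Schwarz yields $\int\Psi^2dp_{ij}\ge c'(\operatorname{tr}\Sigma_i)^2$. Insert this in (2) and apply Markov's inequality. ∎

*Proof of Theorem 1(b).* Let $\zeta$ be a smooth compactly supported cutoff equal to 1 near a large ball. Take $\varphi=\frac12|x|^2+t\zeta(x)x_1|x|^2$. For small $t>0$ we have $\nabla\varphi\in\mathcal N$, and $\partial_1\varphi=x_1+t(|x|^2+2x_1^2)$ on the ball. This gives a curved edge.

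Now fix a curved edge and a Gaussian mixture coupling with error at most $\tau$, where $\tau$ is small. By Lemma 2, for a large constant $A$, the components with $\operatorname{tr}\Sigma_i\le A\tau$ have total weight at least $\frac34$. Also $W_2(\bar Q,\nu)\le\tau$. By Markov's inequality, the $K$ balls of radius $C\sqrt\tau$ around the means contain at least half of $\nu$. Since $\nu$ has bounded density, $K\tau^{d/2}\ge c$. ∎

### A.4 Loops with prescribed holonomy

*Proof of Lemma 3.* The measure $(T\times\mathrm{id})_\sharp p_{ij}$ couples $T_\sharp\mu_i$ with $\mu'_j$. Hence $\mathbb W(T_\sharp Q,Q')\le r(\pi)\le3\tau$. Each $T_\sharp$ is 2-Lipschitz for $\mathbb W$, so the triangle inequality gives the bound for a loop. ∎

*Proof of Lemma 4.* Both parts use one identity. If $\varphi$ is smooth and uniformly convex, then
$$\nabla\Big(\varphi^*(p)+\tfrac t2p_a^2\Big)\circ\nabla\varphi=\mathrm{id}+t\,(\partial_a\varphi)\,e_a.\tag{3}$$
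Composition and inversion preserve closeness to the identity in the sense of Definition 1. We always choose $t>0$ small first, and then take $S$ sufficiently close to the identity.

(a) Let $R_a=(S_1,\dots,S_a,x_{a+1},\dots,x_d)$ and $U_a=R_a\circ R_{a-1}^{-1}$. Then $S=U_d\circ\cdots\circ U_1$. Each $U_a$ has the form $\mathrm{id}+g\,e_a$, with $g$ small and supported in the fixed compact set. Put
$$\varphi(x)=\tfrac12|x|^2+\frac{1+t}{t}\int_{-\infty}^{x_a}g\,dx_a.$$
The last term is uniformly small, together with any prescribed number of derivatives. The composition (3) replaces $x_a$ by $(1+t)(x_a+g)$. Dividing that coordinate by $1+t$ is a third gradient map. Thus $U_a$ is a composition of three gradients near the identity.

(b) Write $S(x,y)=(u,v)$. Since $\partial_yv$ is close to 1, the pair $(x,v)$ is a global coordinate system. In it, $u=x+w(x,v)$ with $w$ small and compactly supported. Let $\beta(s)=\frac12s^2+t\zeta(s)s^3$, where the cutoff $\zeta$ equals 1 on a large interval. Define
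$$h=v+t\beta'(v)-\int_{-\infty}^x\partial_vw(s,v)\,ds.$$
In the coordinates $(x,v)$ we have $\partial_xh=-\partial_vu$. Equivalently,
$$du\wedge dx+dv\wedge dh=0.\tag{4}$$
In the original coordinates, $h=y+t\beta'(y)+g(x,y)$. Here $g$ is supported in a fixed horizontal strip, and tends to zero uniformly with all derivatives as $S\to\mathrm{id}$. Set
$$\varphi=\beta(x)+\beta(y)+\frac1t\int_{-\infty}^yg(x,s)\,ds,\qquad T_1=\nabla\varphi,\qquad T_2=\nabla\big(\varphi^*+\tfrac t2p_2^2\big).$$
By (3), $T_2\circ T_1=(x,h)$. The map $T_3=S\circ(T_2\circ T_1)^{-1}$ sends $(x,h)$ to $(u,v)$. By (4), the form $u\,dx+v\,dh$ is closed, so $T_3$ is a gradient. All three maps are near the identity.

Finally, on a fixed ball around $\operatorname{supp}\nu_*$, the Hessian of $\langle(1,1),T_1\rangle$ tends to $6tI$ as $S\to\mathrm{id}$. The first edge is therefore curved. ∎

### A.5 Lower bound for separate fits

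Flows that preserve $\nu_*$ move every other measure on $\mathcal O$ in at least $d$ independent directions.

**Lemma 6.** *Let $d\ge2$, and let $\mu\ne\nu_*$ be a probability measure with $\mu(\mathcal O)=1$. There are vector fields $V_1,\dots,V_d$ and functions $f_1,\dots,f_d$, smooth and compactly supported in $\mathcal O$, such that $\operatorname{div}(\rho V_a)=0$ and the matrix $\big(\int V_a\cdot\nabla f_b\,d\mu\big)_{a,b}$ is invertible.*

*Proof.* The Radon measure $w=\mu/\rho$ on $\mathcal O$ is not a multiple of Lebesgue measure. Since $\mathcal O$ is connected, its distributional gradient has nonempty support $E$. If $Y\in C_c^\infty(\mathcal O;\mathbb R^d)$ is divergence-free and $V=Y/\rho$, then
$$\int V\cdot\nabla f\,d\mu=-\langle Y\cdot\nabla w,f\rangle.$$
It suffices to find $d$ such fields for which the distributions $Y\cdot\nabla w$ are linearly independent.

Given $z\in\mathcal O$ and an index $a$, choose $b\ne a$ and a cutoff $\zeta$ equal to 1 near $z$. The field
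$$Y=\partial_b(\zeta x_b)\,e_a-\partial_a(\zeta x_b)\,e_b$$
is divergence-free and equals $e_a$ near $z$. Its support can be made arbitrarily small.

If $E$ is infinite, choose $d$ of its points. At each, some field of this form has $Y\cdot\nabla w\ne0$. Taking disjoint supports gives independence.

If $E$ is finite, then $\mathcal O\setminus E$ is connected. Hence $w=c\,dx+\sum_{z\in E}c_z\delta_z$, with every $c_z\ne0$. The $d$ fields above at a single $z\in E$ give the independent distributions $c_z\partial_a\delta_z$. ∎

*Proof of Theorem 2(a).* Suppose that, along a sequence $K\to\infty$, there are rules with worst-case error below $\tau_K=o(K^{-1/d})$. Let $Q_K$ be the source mixture assigned to $\nu_*$.

*Step 1: a limiting component.* By Lemma 1(a), $\bar Q_K\to\nu_*$. Tightness of these averages implies tightness of $(Q_K)$, viewed as measures on the space of probability measures with its weak topology. Pass to a subsequence with limit $Q_\infty$.

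This limit has average $\nu_*$ and is supported on the weak closure of $\mathcal F$. In particular, $Q_\infty$-almost every $\mu$ has $\mu(\mathcal O)=1$. Choose such a $\mu_\infty$ in $\operatorname{supp}Q_\infty$. By hypothesis $\mu_\infty\ne\nu_*$, so Lemma 6 provides fields $V_a$ and functions $f=(f_1,\dots,f_d)$.

*Step 2: approximate invariance.* For $u\in\mathbb R^d$, let $S_u$ be the time-one flow of $\sum_au_aV_a$. It preserves $\nu_*$. By Lemma 4(a), there is $r_0>0$ such that every $S_u$ with $|u|\le r_0$ is the holonomy of a loop of $3d$ edges.

Lemma 3, applied to an identity edge, gives $\mathbb W(Q_\nu,Q'_\nu)\le3\tau_K$. Hence $\mathbb W(T_\sharp Q_\nu,Q_{\nu'})\le6\tau_K$ on every edge. Following the loop gives
$$\mathbb W\big((S_u)_\sharp Q_K,Q_K\big)\le6\cdot2^{3d}\tau_K\qquad(|u|\le r_0).\tag{5}$$

*Step 3: a volume bound.* Put $\Phi_\mu(u)=\int f\circ S_u\,d\mu\in\mathbb R^d$. The matrix $D\Phi_\mu(0)$ is weakly continuous in $\mu$ and invertible at $\mu_\infty$. The second derivatives in $u$ are bounded on $|u|\le r_0$, uniformly in $\mu$. After decreasing $r_0$, there are therefore an open neighborhood $\mathcal U$ of $\mu_\infty$ and $c_0>0$ such that
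$$|\Phi_\mu(u)-\Phi_\mu(u')|\ge c_0|u-u'|\qquad(\mu\in\mathcal U,\ \ |u|,|u'|\le r_0).$$

Let $P$ be the set of the at most $K$ values $\Phi_\mu(0)$ taken on the components of $Q_K$. Set $s=\frac12c_0r_0(2K)^{-1/d}$. For $\mu\in\mathcal U$ and $p\in P$, the set of $u$ with $|\Phi_\mu(u)-p|\le s$ has diameter at most $2s/c_0$. As $p$ varies, these sets cover at most half the volume of the ball $|u|\le r_0$. The average of $\operatorname{dist}(\Phi_\mu(u),P)$ over that ball is thus at least $s/2$.

The map $\mu\mapsto\int f\,d\mu$ is Lipschitz for $W_2$, so
$$\int\operatorname{dist}(\Phi_\mu(u),P)\,dQ_K(\mu)\le\operatorname{Lip}(f)\ \mathbb W\big((S_u)_\sharp Q_K,Q_K\big).$$
Averaging over $u$ and using (5) gives $\tau_K\ge c\,Q_K(\mathcal U)K^{-1/d}$. But $\liminf Q_K(\mathcal U)\ge Q_\infty(\mathcal U)>0$. This contradicts $\tau_K=o(K^{-1/d})$. ∎

### A.6 Chaotic triangles

*Proof of Proposition 1.* Define
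$$\Lambda_n=\Big\{z:\ \max\big(|DS^n(z)v|,\ |DS^{-n}(z)v|\big)\ge e^{\lambda n}|v|\ \text{ for all }v\Big\}.$$
By Oseledets' theorem [19], almost every $z\in\Lambda$ has an unstable line and a stable line, with the stated exponential rates in both time directions. Decompose $v$ along these lines. The longer part has length at least $|v|/2$. In the appropriate time direction it grows at a rate above $\lambda$, while the other part decays. Thus $z\in\Lambda_n$ for all large $n$, and $\nu_*(\Lambda\setminus\Lambda_n)\to0$.

Since $S\in\mathcal N$, the chain rule gives $\|DS^{\pm n}\|_\infty\le2^n$ and $\|D^2S^{\pm n}\|_\infty\le C4^n$. Set
$$n=\big\lfloor\tfrac\eta8\log_2(1/\tau)\big\rfloor,\qquad\kappa=\lambda\eta/8,\qquad J=\lceil1/\kappa\rceil.$$
Then $4^n\le\tau^{-\eta/4}$, and $e^{\lambda n}-1\ge\tau^{-\kappa}$ for small $\tau$. The integer $J$ does not depend on $\tau$.

*Step 1: an approximate orbit of pairs.* Iterating Lemma 3 gives $\mathbb W(S^n_\sharp Q_0,Q_0)\le C2^n\tau$. Couple the labels optimally and draw twice from each component coupling. This shows that the law of $(X,X')$ is within $C2^n\tau$, in $W_2$, of its image under $S^n\times S^n$.

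Gluing copies of this coupling produces triples $(X_j,X'_j,Z_j)$ for $|j|\le J$, each distributed as $(X,X',Z)$, such that
$$\|X_{j\pm1}-S^{\pm n}X_j\|_{L^2}+\|X'_{j\pm1}-S^{\pm n}X'_j\|_{L^2}\le C4^n\tau\le C\tau^{1-\eta/4}.\tag{6}$$
The backward bound follows from the forward one by applying $S^{-n}$.

*Step 2: a good event.* Let $\Delta_j=|X_j-X'_j|$. With probability $1-o(1)$, the following hold at all indices.

1. The differences in (6), and $|Z_j-X_j|$, are at most $\tau^{1-\eta/2}$.
2. $\Delta_j\le\tau^{1/3}$.
3. If $Z_0\in\Lambda$, then $Z_j\in\Lambda_n$.

Property 1 follows from Markov's inequality. For property 2, apply Lemma 2 with $s=\tau^{3/4}$. The failure probability at each index is at most $C\tau^{1/2}+2s\tau^{-2/3}=o(1)$.

For property 3, both $Z_{j+1}$ and $S^nZ_j$ have law $\nu_*$, and their $L^2$ distance tends to zero. For any Lipschitz function $g$, it follows that
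$$\mathbb E\big|\mathbf 1_\Lambda(Z_{j+1})-\mathbf 1_\Lambda(S^nZ_j)\big|\le2\|\mathbf 1_\Lambda-g\|_{L^1(\nu_*)}+o(1).$$
Lipschitz functions are dense in $L^1(\nu_*)$, and $\Lambda$ is invariant. Hence all the indicators $\mathbf 1_\Lambda(Z_j)$ agree with probability $1-o(1)$. Property 3 now follows from $\nu_*(\Lambda\setminus\Lambda_n)\to0$.

*Step 3: stretching.* Work on the good event, with $Z_0\in\Lambda$. Suppose that $|j|<J$ and $\Delta_j\ge\tau^{1-\eta}$. Taylor's theorem gives
$$\big|X'_{j\pm1}-X_{j\pm1}-DS^{\pm n}(Z_j)(X'_j-X_j)\big|\le C\tau^{1/3-\eta/4}\Delta_j+2\tau^{1-\eta/2}\le\Delta_j$$
for small $\tau$. Since $Z_j\in\Lambda_n$,
$$\max(\Delta_{j-1},\Delta_{j+1})\ge(e^{\lambda n}-1)\Delta_j\ge\tau^{-\kappa}\Delta_j.\tag{7}$$

If $\Delta_0>\tau^{1-\eta}$, one of its neighbors is larger by a factor $\tau^{-\kappa}$. Say that it is $\Delta_1$; the other case is symmetric. At $j=1$, inequality (7) must then be met by $\Delta_2$, and so on. We obtain $\Delta_J\ge\tau^{-\kappa J}\tau^{1-\eta}>1$, contradicting property 2. ∎

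*Proof of Theorem 3.* We use the following consequence of [15, Theorem A]. Arbitrarily $C^\infty$-close to the identity, there are smooth area-preserving diffeomorphisms of the closed unit disc whose top Lyapunov exponent is positive on a set of positive area.

*Step 1: a planar triangle.* Write such a map as $(x,y)\mapsto(u,v)$. The form $(y-v)\,dx+(u-x)\,dv$ is closed on the disc, so it equals $dH$ for a $C^\infty$-small function $H(x,v)$. Extend $H$ to a small smooth function supported in the disc of radius 2. The equations
$$y=v+\partial_xH(x,v),\qquad u=x+\partial_vH(x,v)$$
then define an area-preserving extension of the map. It is near the identity and equals the identity outside that disc.

Near any $(x_0,y_0)\in\mathcal O$, the chart $(x,y)\mapsto\big(x-x_0,\int_{y_0}^y\rho(x,s)\,ds\big)$ carries $\nu_*$ to area. Conjugate the extended map by this chart and a fixed dilation. We obtain a map $S$, arbitrarily near the identity, which preserves $\nu_*$ and equals the identity outside a fixed compact subset of $\mathcal O$.

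The two Lyapunov exponents of $S$ sum to zero. For some $\lambda>0$ there is therefore a set $\Lambda$ as in Proposition 1 with $\nu_*(\Lambda)>0$. Lemma 4(b) realizes $S$ as the holonomy of a triangle with curved first edge.

*Step 2: higher dimensions.* If $d\ge3$, carry out Step 1 for $\rho_1^{\otimes2}$, with $\delta/d$ in place of $\delta$. Let the three planar maps act simultaneously on the coordinate pairs $(1,2),(3,4),\dots$, fixing any remaining coordinate. The resulting maps are gradients and give a triangle in $\mathcal V$ through $\nu_*$. If $d$ is odd, add a second triangle through $\nu_*$ that acts only on the ordered pair $(d,d-1)$.

Let $\Lambda^*$ be the set of points for which all the selected pairs lie in $\Lambda$. Then $q=\nu_*(\Lambda^*)>0$. For disjoint pairs this follows from independence. For the two pairs sharing coordinate $d-1$, condition on that coordinate and apply Jensen's inequality.

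*Step 3: counting components.* Suppose that every edge has a Gaussian mixture coupling of error at most $\tau$. Draw a label $\iota$ from the mixture $Q_0$ at $\nu_*$, and draw $X,X'$ independently from component $\iota$. Draw $Z$ conditionally on $X$ alone, using an optimal coupling of $\bar Q_0$ with $\nu_*$. Then $\|Z-X\|_{L^2}\le\tau$.

Projection onto a selected coordinate pair gives Gaussian mixture couplings on the planar triangle, with errors at most $\tau$. Apply Proposition 1 to each pair. The pairs cover all the coordinates, so for $\tau\le\tau_0(\eta)$,
$$\mathbb P\big(|Z-X'|\le C\tau^{1-\eta}\big)\ge q/2.$$

Given $\iota$, the variables $Z$ and $X'$ are independent. We can therefore choose one deterministic point $x_i$ for each label so that $\mathbb P(|Z-x_\iota|\le C\tau^{1-\eta})\ge q/2$. Since $\rho$ is bounded, $K\tau^{d(1-\eta)}\ge c$. Thus
$$\tau\ge\min\big\{\tau_0(\eta),\ (c/K)^{1/(d(1-\eta))}\big\}.$$
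Choosing $\eta$ with $1/(d(1-\eta))\le1/d+\theta$ completes the proof. ∎
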